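# Test densities and exact risk of proper delta estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Call a delta estimator proper when its kernels are probability densities. We characterize the finite families of densities at which $L_1$ consistency of a proper delta estimator forces universal consistency. Two well chosen densities always suffice. For any $k+1$ densities with respect to any σ-finite measure on $\mathbb R^d$, we then find the limit of $n^{2/(k+4)}$ times the smallest average, or maximum, $L_1$ risk of a proper delta estimator. No smoothness is assumed. The limit is positive exactly when the law of the vector of posterior probabilities is not singular.

*Key words and phrases:* Delta estimators, universal consistency, Korovkin sets, minimax risk, affine surface area.

## 1. Introduction

Let $\mu$ be a nonzero σ-finite Borel measure on $\mathbb R^d$, and write $\|\cdot\|$ for the norm of $L_1(\mu)$. Densities are taken with respect to $\mu$, and $\lambda$ denotes Lebesgue measure. From independent observations $X_1,\dots,X_n$ with density $f$, one forms the *delta estimator*

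$$\widehat f_n(x)=\frac1n\sum_{j=1}^nK_n(x,X_j).$$

We call a Borel kernel $K$, and the corresponding estimator, *proper* if $K(\cdot,z)$ is a density for every $z$. Equivalently, the estimate is a density for every sample. Histograms on nonrandom partitions, their averages and Fejér estimators are proper. So are kernel estimators with a nonnegative kernel whose bandwidth is any fixed function of the observation.

The risk of a kernel is $R_n(K,f)=E\|\widehat f_n-f\|$. For proper kernels the error is at most 2, and it exceeds $R_n(K,f)+\varepsilon$ with probability at most $e^{-n\varepsilon^2/2}$ (Devroye (1991)). Weak consistency, strong consistency and $R_n(K_n,f)\to0$ are therefore equivalent, and we simply speak of consistency at $f$. It is *universal* if it holds at every density.

Vidal-Sanz and Delgado (2004) give sufficient conditions for universal consistency of delta estimators. They check the bias term on a dense set of functions, and impose separate conditions on the variation term. This suggests asking how few densities need to be checked, and how well an estimator can do at those few.

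DEFINITION 1.1. *Test family.* A family of densities is a test family if every proper delta estimator that is consistent at each of its members is universally consistent.

For the bias term alone, the first question belongs to Korovkin theory. Its version for contractions of $L_1$ is due to Wulbert (1968) and Berens and Lorentz (1974); see also Bernau (1974).

The work closest to the second question concerns convolution kernels. Devroye and Penrod (1984) proved that on the line, a bounded, even, compactly supported, nonnegative kernel has risk at least of order $n^{-2/5}$ at every density. Related bounds and expansions are in Devroye (1988), Hall and Wand (1988) and Holmström and Klemelä (1992). Nothing of this kind holds for general proper kernels at a single density. The kernel $K(x,z)=f(x)$ has zero risk at $f$, and even a variable bandwidth tuned to $f$ can improve the rate (Abramson (1982), Devroye and Lugosi (2000)). We know of no earlier study of the best proper kernel for several given densities.

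The aim of this paper is to answer both questions. For example, a proper delta estimator on the line that is consistent at $N(0,1)$ and $N(1,1)$ is consistent at every density. Our main result, Theorem 3.1, states that the smallest average risk over $k+1$ given densities is

$$(\Gamma+o(1))\,n^{-2/(k+4)},$$

and identifies $\Gamma$. In particular, $d+1$ *known* normal densities on $\mathbb R^d$ already force the nonparametric rate $n^{-2/(d+4)}$.

Section 2 characterizes the finite test families. Section 3 gives the asymptotic risk, and Section 4 discusses the assumptions. All proofs are in Section 5.

## 2. Test families

Fix densities $f_0,\dots,f_k$, with $k\ge1$, and positive weights $\theta_0,\dots,\theta_k$ that add up to one. Put

$$R_n(K,\theta)=\sum_{i=0}^k\theta_iR_n(K,f_i),\qquad s=\sum_{i=0}^k\theta_if_i,\qquad r_i=\frac{\theta_if_i}{s},$$

with $r_i=\theta_i$ where $s=0$. For $y\in\mathbb R^k$ we write $y_0=1-y_1-\dots-y_k$. The vector of posterior probabilities $r=(r_1,\dots,r_k)$ takes values in the simplex

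$$\Delta=\{y\in\mathbb R^k:y_0,\dots,y_k\ge0\}.$$

Let $\nu$ be the law of $r(X)$ when $X$ has density $s$. This is a weighted form of the standard measure of Blackwell (1951).

The first result shows that the risk at $f_0,\dots,f_k$ controls the risk over a whole smoothness class.

THEOREM 2.1. *Transfer inequality. Let $g\in C^2(\mathbb R^k)$ be such that $f=g(r)s$ is a density. For every proper kernel $K$ and every $n$,*

$$R_n(K,f)\le C\,\{R_n(K,\theta)+n^{-1/2}\},$$

*where $C$ depends only on $\theta$ and on the $C^2$ norm of $g$ on $\Delta$.*

The bias is handled by Korovkin's argument. The additional point is that the variation term transfers as well, so no condition on the amount of smoothing is needed.

THEOREM 2.2. *The densities $f_0,\dots,f_k$ form a test family if and only if*

T.1. *$s>0$ a.e. $[\mu]$, and*

T.2. *$r$ is one-to-one outside a $\mu$-null set.*

COROLLARY 2.1. *For every $d$ and $\mu$ there is a test family with at most two members.*

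*Example 1. Normal densities.* Let $\mu=\lambda$, let $e_0=0$, and let $e_1,\dots,e_d$ be the coordinate vectors. The densities $f_i$ of $N(e_i,\mathrm{Id})$, $0\le i\le d$, form a test family, because $\log(f_i/f_0)(x)=x_i-1/2$ for $i\ge1$.

*Example 2. Weighted histograms.* Take a density $s$ and nested finite Borel partitions $\mathcal P_n$ with $m_n=o(n)$ cells. For $z\in B\in\mathcal P_n$ put

$$K_n(x,z)=\frac{s(x)\mathbf 1_B(x)}{\int_Bs\,d\mu},$$

or $K_n(x,z)=s(x)$ if the denominator vanishes. The expected variation term is at most $(m_n/n)^{1/2}$, and there is no bias at $s$. By martingale convergence, the estimator is consistent at every density $gs$ with $g$ measurable for the σ-field generated by the partitions.

## 3. Exact asymptotic risk

We now study $R_n^*(\theta)=\inf_KR_n(K,\theta)$. The infimum runs over all proper kernels, which may depend on $n$ and on $f_0,\dots,f_k$ in any way.

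### 3.1 *The limit*

Let $w$ be the Lebesgue density of the absolutely continuous part of $\nu$. With $\varphi$ and $\Phi$ the standard normal density and distribution function, define

$$I(a)=2\varphi\Big(\Phi^{-1}\Big(\frac{1+a}2\Big)\Big),\qquad I(\pm1)=0.$$

This function is continuous and concave on $[-1,1]$, with maximum $I(0)=(2/\pi)^{1/2}$. With $v_k$ the volume of the unit ball, let

$$\omega_k=\int_{\mathbb R^k}\big(1-|v|^2/2\big)_+^2\,dv=\frac{2^{k/2+3}v_k}{(k+2)(k+4)}.$$

For a function $\Psi$ on $\mathbb R^k$, the values of its tangent plane at the vertices $e_0=0,e_1,\dots,e_k$ of $\Delta$ are

$$a_i^\Psi(y)=\Psi(y)+\nabla\Psi(y)\cdot(e_i-y),\qquad 0\le i\le k.$$

Let $\mathcal C$ be the set of convex $\Psi\in C^2(\mathbb R^k)$ with $|a_i^\Psi|\le1$ on $\Delta$ for all $i$. For such $\Psi$ define

$$\Lambda_\Psi(y)=\sum_{i=0}^k(\theta_iy_i)^{1/2}I(a_i^\Psi(y)),\qquad J(\Psi)=\int_\Delta\big(\omega_k^{-2}\,w^{k+2}\,\Lambda_\Psi^4\,\det\nabla^2\Psi\big)^{1/(k+4)}dy.$$

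THEOREM 3.1. *For arbitrary densities $f_0,\dots,f_k$ and positive weights $\theta$,*

$$\lim_{n\to\infty}n^{2/(k+4)}R_n^*(\theta)=\Gamma(\theta):=\sup_{\Psi\in\mathcal C}J(\Psi).$$

COROLLARY 3.1. *With the infimum over proper kernels and the supremum over positive weights,*

$$\lim_{n\to\infty}n^{2/(k+4)}\inf_K\max_iR_n(K,f_i)=\sup_\theta\Gamma(\theta).$$

Neither $d$ nor $\mu$ enters the limit, and the singular part of $\nu$ contributes nothing.

The convex function $\Psi$ is the Bayes utility of a decision problem. It appears through the duality between Markov kernels and decision problems that underlies the randomization criterion of Le Cam (1964). To keep the bias small, a proper kernel must leave $r$ almost unchanged, and such a local kernel has a large variation term. The resulting functional $J$ is a relative of the affine surface areas that Li *et al.* (2017) and Schütt *et al.* (2024) obtain from floating functions. There the convex function is fixed and the exponent is $1/(k+2)$. Here the least favourable convex function changes with $n$, which is the main difficulty in the upper bound.

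### 3.2 *Size of the constant*

The constant is comparable to the explicit quantity

$$\overline\Gamma(\theta)=\Big(\frac{2^{k+2}(k+1)}{\pi^2\omega_k^2}\Big)^{1/(k+4)}\Big(\int_\Delta w^{(k+2)/(k+3)}dy\Big)^{(k+3)/(k+4)}.$$

PROPOSITION 3.1. *We have*

$$\frac14\Big(\frac{16\min_i\theta_i^2}{k+1}\Big)^{1/(k+4)}\overline\Gamma(\theta)\le\Gamma(\theta)\le\overline\Gamma(\theta)<1.$$

*In particular, $\Gamma(\theta)=0$ if and only if $\nu$ is singular with respect to $\lambda$. For equal weights, $\Gamma\ge\overline\Gamma/6$ for every $k$.*

### 3.3 *Differentiable densities*

COROLLARY 3.2. *Let $\mu=\lambda$, and let $\{K_n\}$ be any sequence of proper kernels.*

(i) *Suppose that $f_0,\dots,f_k$ are positive and $C^1$ near some point, at which the vectors $\nabla\log(f_i/f_0)$, $1\le i\le k$, are linearly independent. Then*

$$\liminf_{n\to\infty}n^{2/(k+4)}\max_iR_n(K_n,f_i)>0.$$

(ii) *At most one positive $C^1$ density $f$ on $\mathbb R^d$ satisfies $R_n(K_n,f)=o(n^{-2/5})$.*

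Any positive $C^1$ density can be the exception in (ii), even for a universally consistent estimator. Take it as $s$ in Example 2, with partitions that generate the Borel sets and $m_n=O(\log n)$.

*Example 3.* For the $d+1$ normal densities of Example 1, the minimax risk of proper delta estimators is asymptotic to $c\,n^{-2/(d+4)}$ with $c>0$. Knowing the densities thus gives no better rate than that of the ordinary kernel estimator. By Theorem 2.2, every estimator that attains this risk is universally consistent.

## 4. Final remarks

Nonnegativity is essential. Suppose that $s>0$ and that the $f_i$ are linearly independent, and let $G_{ij}=\int f_if_j/s\,d\mu$. The signed kernel

$$K(x,z)=\sum_{i,j}(G^{-1})_{ij}f_i(x)f_j(z)/s(z)$$

integrates to one in $x$. At each $f_i$ it is unbiased and has risk $O(n^{-1/2})$, but it is not consistent outside their span.

The choice of $L_1$ also matters. For weak consistency in $L_2(\mathbb R)$, no countable family $\{f_i\}$ of square integrable densities is a test family. Choose unit intervals $B_n$ with $\int_{B_n}f_i\le n^{-2}$ for $i\le n$. Start from a proper kernel estimator that is universally consistent in $L_2$, and for $z\in B_n$ replace $K_n(\cdot,z)$ by a density of $L_2$ norm $n^2$. Weak consistency at each $f_i$ is unaffected. However, under the bounded density $\sum_{j\ge1}2^{-j}\mathbf 1_{B_{4^j}}$ and along $n=4^j$, the estimate has $L_2$ norm at least $n$ with probability tending to one.

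Two problems are left open. When $\nu$ is singular, Theorem 3.1 gives $R_n^*(\theta)=o(n^{-2/(k+4)})$ but not the exact order. Also, the asymptotically optimal kernels come from a minimax theorem, and we have no formula for them.

## 5. Proofs

We write $\alpha(f)(x)=\int K(x,z)f(z)\mu(dz)$ for the expected value of the estimator. A vector $a\in\mathbb R^{k+1}$ is identified with the affine function $a[y]=\sum_{i=0}^ka_iy_i$. Thus $a^g(y')[\cdot]$ is the tangent plane of $g$ at $y'$, and we put

$$D_g(y,y')=g(y)-a^g(y')[y].$$

Since $r_is=\theta_if_i$, every $g\in C^2(\mathbb R^k)$ satisfies, for a.e. $x$,

$$\begin{aligned}\alpha(g(r)s)(x)-g(r(x))s(x)={}&\sum_i\theta_ia_i^g(r(x))\{\alpha(f_i)-f_i\}(x)\\&+\int D_g(r(z),r(x))K(x,z)s(z)\mu(dz).\end{aligned}\tag{5.1}$$

Let $\Pi$ be the law of $(y,y')=(r(z),r(x))$ under the probability measure $K(x,z)s(z)\mu(dx)\mu(dz)$. Its first marginal is $\nu$. The left side of (5.1) integrates to zero, so

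$$\int D_g\,d\Pi=\sum_i\theta_i\int a_i^g(r)\{f_i-\alpha(f_i)\}\,d\mu.\tag{5.2}$$

We shall use the function $\Psi_0(y)=\sum_{i=0}^ky_i^2$. It has $D_{\Psi_0}(y,y')\ge|y-y'|^2$ and $a_i^{\Psi_0}(y)=2y_i-\Psi_0(y)$. Hence $\Psi_0\in\mathcal C$, and $|a_i^{\Psi_0}|<1$ in the interior of $\Delta$.

### 5.1 *Proofs of Section 2*

PROOF OF THEOREM 2.1. *Part I: Bias term.* By Jensen's inequality, $\|\alpha(f_i)-f_i\|\le R_n(K,f_i)$. So (5.2), applied to $\Psi_0$, gives

$$\int|y-y'|^2d\Pi\le R_n(K,\theta).$$

On $\Delta$ we have $|a_i^g|\le C$ and $|D_g(y,y')|\le C|y-y'|^2$. Therefore (5.1) yields $\|\alpha(f)-f\|\le2CR_n(K,\theta)$.

*Part II: Variation term.* For a density $u$, take a sample from $u$ and independent random signs $\varepsilon_j$, and put

$$v(u)=E\|\widehat f_n-\alpha(u)\|,\qquad S(u)=E\Big\|\frac1n\sum_j\varepsilon_jK(\cdot,X_j)\Big\|.$$

Symmetrization and $\|\alpha(u)\|=1$ give $v(u)\le2S(u)$ and $S(u)\le2v(u)+n^{-1/2}$. Moreover, $v(u)\le2R_n(K,u)$.

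Given the mixture labels, a sample from $s$ splits into samples of size at most $n$ from the $f_i$. Adding independent centred terms cannot decrease an expected norm. Hence $S(s)\le\sum_iS(f_i)$.

Let $M=1+\max_\Delta|g|$. Then $s$ is a mixture of $f$, with weight $1/M$, and another density. Let $\eta_j$ be the Bernoulli labels of this mixture, and let $Y_j$ be independent observations from $f$. Two applications of Jensen's inequality give

$$S(s)\ge E\Big\|\frac1n\sum_j\eta_j\varepsilon_jK(\cdot,Y_j)\Big\|\ge\frac{S(f)}M.$$

Thus $v(f)\le2M\sum_i\{4R_n(K,f_i)+n^{-1/2}\}$, and the theorem follows. ∎

PROOF OF THEOREM 2.2. Assume T.1 and T.2. An injective Borel map on a Borel set has a Borel inverse, so every density equals $g(r)s$ a.e. for some nonnegative $g\in L_1(\nu)$. Those with $g\in C^2$ are dense among all densities. By Theorem 2.1, consistency at $f_0,\dots,f_k$ implies consistency on this dense set. A maximal coupling of the samples gives

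$$|R_n(K,f)-R_n(K,f')|\le2\|f-f'\|,$$

so consistency is universal.

Conversely, assume that the family is a test family. Apply Example 2 to the inverse images under $r$ of dyadic partitions of $\Delta$, refined slowly enough. The estimator is consistent at each $f_i=r_is/\theta_i$, hence universally. Its values lie in the closed subspace $\{g(r)s:g\in L_1(\nu)\}$, which must therefore be all of $L_1(\mu)$. This gives T.1. Also $(2+\arctan x_l)s(x)$ lies in the subspace, so each coordinate $x_l$ is a.e. a function of $r(x)$. This gives T.2. ∎

PROOF OF COROLLARY 2.1. Take a positive density $s$ and a Borel injection $\rho:\mathbb R^d\to(0,1)$. Normalize $(1-\rho)s$ and $\rho s$, and apply Theorem 2.2 with $\theta_1=\int\rho s\,d\mu$. ∎

### 5.2 *Proofs of Section 3*

Throughout, $h=n^{-1/(k+4)}$ and $Z$ is standard normal. Note that $n^{-1/2}h^{-k/2}=h^2$ and $n^{-1/2}=o(h^2)$. Standard facts on convex functions, differentiation of measures and the area formula can be found in Evans and Gariepy (1992). We also use the following two results.

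The first is the mean central limit theorem (Goldstein (2010); Tyurin (2009), Th. 4). If $S$ has variance $\sigma^2$ and is a sum of independent centred variables bounded in absolute value by $\beta$, then every Lipschitz function $\chi$ satisfies

$$|E\chi(S)-E\chi(\sigma Z)|\le\beta\,\mathrm{Lip}(\chi).\tag{5.3}$$

The second is the minimax theorem of Fan (1953). Suppose that a real function $L(K,b)$ is convex in $K$ on a convex set, and concave and upper semicontinuous in $b$ on a compact convex set. Then $\inf_K\max_bL=\max_b\inf_KL$.

PROOF OF THEOREM 3.1. *Part I: Lower bound.* An arbitrary proper kernel need not obey a central limit theorem. The next inequality replaces it, and its right side is linear in the kernel.

LEMMA 5.1. *For each $\varepsilon\in(0,1)$ there is a constant $C_\varepsilon$ with the following property. Let $(\xi_j,U_j)$, $j\le n$, be independent copies of $(\xi,U)$, where $\xi\ge0$ is integrable, $0\le U\le\beta$ and $EU^2\le1/n$. Put $\bar\xi=n^{-1}\sum_j\xi_j$. Then, for all $c\in\mathbb R$ and $|a|\le1$,*

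$$(1+C_\varepsilon\beta)E|c-\bar\xi|\ge a(c-E\xi)+(I(a)-\varepsilon-C_\varepsilon\beta)E[\xi U]-C_\varepsilon n^{-1/2}E\xi.$$

PROOF. For $|a|=1$ this follows from Jensen's inequality. Otherwise put

$$\tau=(1+\varepsilon^2)^{1/2}\Phi^{-1}\Big(\frac{1+a}2\Big),\qquad\chi(t)=2\Phi\Big(\frac{\tau-t}\varepsilon\Big)-1.$$

Then $|\chi|\le1$ and $|\chi'|,|\chi''|\le C$, where constants depend only on $\varepsilon$. Also,

$$E\chi(Z)=a,\qquad-E\chi'(Z)=(1+\varepsilon^2)^{-1/2}I(a)\ge I(a)-\varepsilon.$$

Let $\widetilde U_j=U_j-EU$. With $Z$ independent of the sample, put

$$W=\sum_j\widetilde U_j+(1-n\operatorname{Var}U)^{1/2}Z,\qquad a'=E\chi(W),\qquad m=-E\chi'(W-\widetilde U_1).$$

By (5.3) and $|\widetilde U_1|\le\beta$, we have $|a'-a|\le C\beta$ and $m\ge I(a)-\varepsilon-C\beta$. Clearly $|m|\le C$. Expanding $\chi$ about $W-\widetilde U_1$ gives

$$a'-E[\chi(W)\mid\xi_1,U_1]\ge m\widetilde U_1-C(\widetilde U_1^2+1/n)\ge(m-C\beta)U_1-C'n^{-1/2},$$

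because $EU\le n^{-1/2}$ and $\widetilde U_1^2\le\beta U_1+1/n$. By symmetry in the observations,

$$E|c-\bar\xi|\ge E[\chi(W)(c-\bar\xi)]=a'(c-E\xi)+E[\xi_1(a'-\chi(W))].$$

It remains to use $\xi_1\ge0$ and $|a'-a|\,|c-E\xi|\le C\beta E|c-\bar\xi|$. ∎

Fix $\Psi\in\mathcal C$. We show that $\liminf h^{-2}R_n^*(\theta)\ge J(\Psi)$. By Fatou's lemma it suffices to treat $(1-\delta)\Psi+\delta\Psi_0$ for small $\delta>0$. So we may assume that $D:=D_\Psi\ge\delta|y-y'|^2$, and that $\Lambda:=\Lambda_\Psi$ is positive in the interior of $\Delta$.

Let $F$ be a compact subset of the interior of $\Delta$ on which $\nu=w\lambda$, and such that $w|_F$ is continuous and positive. By Lusin's theorem, such sets exhaust $\{w>0\}$ up to a Lebesgue null set. Fix $\gamma\in(0,1)$ and define

$$t=\mathbf 1_F\Big(\frac{\Lambda^2(\det\nabla^2\Psi)^{1/2}}{\omega_kw}\Big)^{2/(k+4)},\qquad G_n(y,y')=\big(\gamma h^2t(y)-D(y,y')\big)_+.$$

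If $G_n(y,y')>0$, then $y\in F$ and $|y-y'|=O(h)$. We claim that, for all large $n$,

$$\sup_{y'\in\Delta}\int_F\frac{G_n(y,y')^2}{\Lambda(y)^2}w(y)\,dy\le\frac1n.\tag{5.4}$$

Otherwise the bound fails along a subsequence at points $y_n'\to y^*$, and necessarily $y^*\in F$. Substitute $y=y_n'+hv$ and use $nh^{k+4}=1$. The upper limit of $n$ times the integral is then at most

$$\frac{w(y^*)}{\Lambda(y^*)^2}\int\Big(\gamma t(y^*)-\tfrac12v^T\nabla^2\Psi(y^*)v\Big)_+^2dv=\gamma^{2+k/2}<1,$$

which is a contradiction.

Let $K$ be any proper kernel. Fix $i$ and a point $x$ with $\alpha(f_i)(x)<\infty$, and let $X$ have density $f_i$. Apply Lemma 5.1 with

$$\xi=K(x,X),\quad c=f_i(x),\quad a=a_i^\Psi(r(x)),\quad U=\Big(\frac{\theta_i}{r_i(X)}\Big)^{1/2}\frac{G_n(r(X),r(x))}{\Lambda(r(X))},$$

where $U=0$ if $r(X)\notin F$. The law of $r(X)$ is $(y_i/\theta_i)\nu(dy)$, so $EU^2\le1/n$ by (5.4). We may take $\beta=O(h^2)$, uniformly in $x$ and $K$. Multiply by $\theta_i$, add over $i$, integrate over $x$ and use (5.2). This gives

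$$\begin{aligned}(1+C_\varepsilon\beta)R_n(K,\theta)\ge{}&\int D\,d\Pi-C_\varepsilon n^{-1/2}\\&+\int\frac{G_n(y,y')}{\Lambda(y)}\sum_i(\theta_iy_i)^{1/2}\{I(a_i^\Psi(y'))-\varepsilon-C_\varepsilon\beta\}\,d\Pi.\end{aligned}$$

Choose $\varepsilon<(1-\gamma)\min_F\Lambda$. By uniform continuity, for large $n$ the last sum is at least $\gamma\Lambda(y)$ wherever $G_n>0$. Since $D\ge0$ and $D+G_n\ge\gamma h^2t(y)$, we obtain, uniformly in $K$,

$$(1+o(1))R_n(K,\theta)\ge\gamma^2h^2\int t\,d\nu-o(h^2).$$

The integral on the right is the integral defining $J(\Psi)$, restricted to $F$. Letting $\gamma\uparrow1$ and enlarging $F$ proves the lower bound.

*Part II: Reduction of the upper bound to one decision problem.* For a finite nonempty set $A\subset[-1,1]^{k+1}$, put $\Psi_A(y)=\max_{a\in A}a[y]$. For a finite measure $\rho$ on $\Delta$, define

$$V_n(\rho,A)=\inf_q\sum_{a\in A}\Big\{\int(\Psi_A(y)-a[y])q_a\,d\rho+n^{-1/2}\sum_iI(a_i)\Big(\theta_i\int y_iq_a^2\,d\rho\Big)^{1/2}+\frac{\sup_\Delta q_a}n\Big\}.\tag{5.5}$$

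The infimum is over Borel functions $q_a\ge0$ on $\Delta$ with $\sum_aq_a=1$.

This quantity is nondecreasing in $\rho$. It is also subadditive. Indeed, given $q^1$ for $\rho_1$ and $q^2$ for $\rho_2$, put $u=d\rho_1/d(\rho_1+\rho_2)$ and $q=uq^1+(1-u)q^2$. Then apply Minkowski's inequality, together with $u^2\le u$ and $(1-u)^2\le1-u$.

LEMMA 5.2. $R_n^*(\theta)\le\sup_AV_n(\nu,A)$.

PROOF. Consider the convex set of proper kernels given by finite sums $\sum_lg_l(x)p_l(z)$, where the $g_l$ are densities, $p_l\ge0$ and $\sum_lp_l=1$. For such a kernel, the functions

$$K^*(x)=\sup_zK(x,z),\qquad\sigma_i(x)=\Big(\int K(x,z)^2f_i(z)\mu(dz)\Big)^{1/2}$$

are measurable, integrable and convex in $K$. By (5.3), and because $E|c+\sigma Z|$ increases with $\sigma$, a sample from $f_i$ satisfies

$$E|\widehat f_n(x)-f_i(x)|\le E\big|f_i(x)-\alpha(f_i)(x)+n^{-1/2}\sigma_i(x)Z\big|+K^*(x)/n.$$

Now $E|c+\sigma Z|=ac+\sigma I(a)$ for $a=2\Phi(c/\sigma)-1$, or for $a=\operatorname{sign}c$ if $\sigma=0$. Therefore $R_n(K,\theta)\le\sup_bL(K,b)$, where $b$ ranges over measurable maps from $\mathbb R^d$ to $[-1,1]^{k+1}$ and

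$$L(K,b)=\sum_i\theta_i\int\big\{b_i(f_i-\alpha(f_i))+n^{-1/2}I(b_i)\sigma_i\big\}d\mu+\frac1n\int K^*d\mu.$$

Let $\mu'$ be a probability measure equivalent to $\mu$. The maps $b$ form a weakly compact convex subset of $L_2(\mu')^{k+1}$. On this set $L(K,\cdot)$ is concave, and it is norm continuous by dominated convergence. It is therefore weakly upper semicontinuous. Since $L$ is convex in $K$, the minimax theorem gives

$$R_n^*(\theta)\le\max_b\inf_KL(K,b).$$

Fix $b$ and $\eta>0$. Let $A$ be a finite subset of the essential range of $b$ that is $\eta$-dense in it for the maximum norm. Then

$$\sum_i\theta_i\int b_if_i\,d\mu\le\int\Psi_A\,d\nu+\eta.$$

For $\delta>0$ and $a\in A$, choose a density $g_a$ that vanishes outside $\{|b-a|<\delta\}$. Given $q$, put $K(x,z)=\sum_ag_a(x)q_a(r(z))$. Then

$$\theta_i\alpha(f_i)=\sum_ag_a\int y_iq_a\,d\nu,\qquad\theta_i\sigma_i\le\sum_ag_a\Big(\theta_i\int y_iq_a^2\,d\nu\Big)^{1/2},\qquad K^*\le\sum_ag_a\sup_\Delta q_a.$$

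Letting $\delta\to0$ and minimizing over $q$ gives $\inf_KL(K,b)\le V_n(\nu,A)+\eta$. ∎

Choose $A_n$ attaining the supremum in Lemma 5.2 to within $1/n$. The functions $\Psi_n=\Psi_{A_n}$ are convex, uniformly Lipschitz and bounded at the origin. Pass to a subsequence along which $h^{-2}R_n^*(\theta)$ tends to its upper limit, and $\Psi_n$ converges locally uniformly to a convex function $\Psi$.

The gradients then converge a.e., so $a^{\Psi_n}\to a^\Psi$ and $|a_i^\Psi|\le1$ a.e. The distributional Hessians $H_n$ of $\Psi_n$ are positive semidefinite matrix measures, and they converge vaguely to the Hessian $H$ of $\Psi$. From now on $\nabla^2\Psi$ denotes the density of the absolutely continuous part of $H$, which extends the definition of $J$ to $\Psi$. Along the subsequence, put

$$V(\rho)=\limsup_nh^{-2}V_n(\rho,A_n).$$

This functional is nondecreasing and subadditive. We must prove that $V(\nu)\le\Gamma(\theta)$.

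*Part III: Small measures and singular measures.* For a compact set $F\subset\Delta$, let $N_n(F,t)$ be the least size of a set $A'\subset A_n$ with $\Psi_{A'}\ge\Psi_n-t$ on $F$. The first assertion below is the polytope approximation bound of Dudley (1974) and Bronshtein and Ivanov (1975). For the second we use the parametrization of Minty (1962), in rescaled coordinates.

LEMMA 5.3. *For $t\le1$, $N_n(F,t)\le C_kt^{-k/2}$. If $\lambda(F)=0$ and $t_n\to0$, then $t_n^{k/2}N_n(F,t_n)\to0$.*

PROOF. For $y\in F$ choose $a^y\in A_n$ with $a^y[y]=\Psi_n(y)$, and let $p^y\in[-2,2]^k$ be its gradient. Thus $p^y\in\partial\Psi_n(y)$. Consider a subset $F_n\subset F$ whose distinct points satisfy $(y-y')\cdot(p^y-p^{y'})\ge t$. For a symmetric positive definite matrix $B$, put $T_B(y,p)=By+B^{-1}p$. For distinct points of $F_n$,

$$|T_B(y,p^y)-T_B(y',p^{y'})|^2\ge4(y-y')\cdot(p^y-p^{y'})\ge4t.\tag{5.6}$$

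Taking $B=\mathrm{Id}$ and comparing volumes gives $\#F_n\le C_kt^{-k/2}$. Take $F_n$ maximal. For every $y\in F$ there is then a point $y'\in F_n$ with

$$\Psi_n(y)-a^{y'}[y]\le(y-y')\cdot(p^y-p^{y'})<t.$$

Hence $N_n(F,t)\le\#F_n$, which proves the first assertion.

Now let $t=t_n$ and $\lambda(F)=0$. The measures

$$\zeta_n=v_kt_n^{k/2}\sum_{y\in F_n}\delta_{(y,p^y)}$$

have bounded mass and lie in a fixed compact set. It suffices to show that every weak limit point $\zeta$ is zero. Such a measure is carried by $\{(y,p):y\in F,\ p\in\partial\Psi(y)\}$. By (5.6), the open balls of radius $t_n^{1/2}$ about the points $T_B(y,p^y)$ are disjoint. So the image of $\zeta$ under $T_B$ is at most $\lambda$, for every $B$.

Let $P=(\mathrm{Id}+\partial\Psi)^{-1}$. This map is 1-Lipschitz on $\mathbb R^k$, and $P(y+p)=y$ whenever $p\in\partial\Psi(y)$. Let $g$ be the density of the image of $\zeta$ under $T_{\mathrm{Id}}$. It vanishes a.e. outside $P^{-1}(F)$. The Lipschitz map

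$$M_B(u)=BP(u)+B^{-1}(u-P(u))$$

sends $g\lambda$ to the image of $\zeta$ under $T_B$. Hence, for compact $S$,

$$\int_Sg\,d\lambda\le\lambda(M_B(S))\le\int_S|\det M_B'|\,d\lambda.$$

Using a countable dense set of matrices, we conclude that for a.e. $u$,

$$g(u)\le\big|\det\big(BP'(u)+B^{-1}(\mathrm{Id}-P'(u))\big)\big|\quad\text{for all }B.$$

Since $\lambda(F)=0$, the area formula shows that $\det P'(u)=0$ for a.e. $u\in P^{-1}(F)$. At such a point, choose a unit vector $e$ with $e^TP'(u)=0$, and take $B=\mathrm{Id}+\beta ee^T$. Then $BP'(u)=B^{-1}P'(u)=P'(u)$, so the determinant is $1/(1+\beta)$. Letting $\beta\to\infty$ gives $g=0$ a.e. ∎

Suppose that $\rho$ is carried by $F$. Take a set $A'$ of size $N=N_n(F,t)$ as above, and let the $q_a$ be indicators selecting a maximizer in $A'$. By the Cauchy–Schwarz inequality,

$$V_n(\rho,A_n)\le t\rho(\Delta)+\{N\rho(\Delta)/n\}^{1/2}+N/n.$$

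With $F=\Delta$ and $t=h^2$, this gives

$$V(\rho)\le C\rho(\Delta)^{1/2}\qquad\text{whenever }\rho(\Delta)\le1.\tag{5.7}$$

If $\lambda(F)=0$, the choice $t=\varepsilon h^2$ gives $V(\rho)\le\varepsilon\rho(\Delta)$ for all $\varepsilon>0$. By inner regularity, subadditivity and (5.7), the singular part $\nu_s$ of $\nu$ therefore satisfies

$$V(\nu_s)=0.\tag{5.8}$$

*Part IV: The absolutely continuous part.* For a closed cube $Q\subset\Delta$, let $\lambda_Q$ be the restriction of $\lambda$ to $Q$. Let $\Lambda_Q$ be the average of $\Lambda_\Psi$ over $Q$, and put $H_Q=H(Q)/\lambda(Q)$.

LEMMA 5.4. *For $c\ge0$,*

$$V(c\lambda_Q)\le\lambda(Q)\big(\omega_k^{-2}c^{k+2}\Lambda_Q^4\det H_Q\big)^{1/(k+4)}.$$

PROOF. Let $\kappa$ be a bounded, compactly supported Lebesgue density on $\mathbb R^k$, and put $\kappa_h=h^{-k}\kappa(\cdot/h)$. Partition $\mathbb R^k$ into Borel sets $S_a$, $a\in A_n$, such that $\Psi_n=a[\cdot]$ on $S_a$. In (5.5), take

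$$q_a(y)=\int_{S_a}\kappa_h(y-y')\,dy'.$$

Only points $y'$ in a fixed bounded set matter. So the third terms in (5.5) add up to $O(h^{-k}/n)=o(h^2)$.

The first terms add up to

$$c\int\kappa(v)\int_QD_{\Psi_n}(y,y-hv)\,dy\,dv.$$

Let $Q'$ be a closed cube whose interior contains $Q$. For large $n$, the inner integral is at most $\frac12h^2v^TH_n(Q')v$. For smooth convex functions this follows from Taylor's formula with integral remainder, and it extends to $\Psi_n$ by mollification. Use vague convergence, and then let $Q'\downarrow Q$. The contribution to $V$ is at most

$$\frac12\int\kappa(v)\,v^T\Sigma v\,dv,\qquad\Sigma=cH(Q).$$

By Minkowski's integral inequality, the second terms add up to at most

$$n^{-1/2}\int\sum_iI(a_i^{\Psi_n}(y'))\Big(c\theta_i\int_Qy_i\kappa_h(y-y')^2dy\Big)^{1/2}dy'.$$

The inner integral vanishes unless $y'$ is within $O(h)$ of $Q$, and it is at most $h^{-k}\|\kappa\|_2^2(y_i'+O(h))$. By dominated convergence, the contribution to $V$ is at most $\ell\|\kappa\|_2$, where $\ell=c^{1/2}\lambda(Q)\Lambda_Q$. Thus

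$$V(c\lambda_Q)\le\frac12\int\kappa(v)\,v^T\Sigma v\,dv+\ell\|\kappa\|_2.$$

The right side is nondecreasing in $\Sigma$ and $\ell$. By a limiting argument we may assume that $\Sigma$ is positive definite and $\ell>0$. Put

$$t=\big(\ell^2(\det\Sigma)^{1/2}/\omega_k\big)^{2/(k+4)},\qquad u(v)=\big(t-\tfrac12v^T\Sigma v\big)_+,$$

so that $\|u\|_2=\ell$. Take for $\kappa$ the Epanechnikov kernel $u/\int u$. The bound becomes $t-\int\kappa u+\|u\|_2\|\kappa\|_2=t$, which is the stated value. ∎

Fix $M>0$. On each dyadic cube $Q\subset\Delta$ of side $2^{-m}$, define $w^{(m)}$ as the average of $w\wedge M$, and put $\Lambda^{(m)}=\Lambda_Q$ and $H^{(m)}=H_Q$. Set these functions to zero elsewhere. We have

$$\nu\le w^{(m)}\lambda+(w-w^{(m)})_+\lambda+\nu_s.$$

Hence Lemma 5.4, (5.7) and (5.8) give

$$V(\nu)\le\int_\Delta\big(\omega_k^{-2}(w^{(m)})^{k+2}(\Lambda^{(m)})^4\det H^{(m)}\big)^{1/(k+4)}dy+C\Big(\int_\Delta|w-w^{(m)}|\,dy\Big)^{1/2}.$$

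As $m\to\infty$, the three step functions converge a.e. to $w\wedge M$, $\Lambda_\Psi$ and $\nabla^2\Psi$. The first two are uniformly bounded, and

$$\int_\Delta(\det H^{(m)})^{1/k}dy\le\int_\Delta\operatorname{tr}H^{(m)}dy\le2^k\operatorname{tr}H(\Delta).$$

So the first integrand in the bound for $V(\nu)$ is bounded in $L_{(k+4)/k}$, and is uniformly integrable. Letting $m\to\infty$ and then $M\to\infty$ gives $V(\nu)\le J(\Psi)$. The next lemma completes the proof of the theorem.

LEMMA 5.5. *If $\Psi$ is convex on $\mathbb R^k$, and $|a_i^\Psi|\le1$ a.e. in a neighbourhood of $\Delta$ for all $i$, then $J(\Psi)\le\Gamma(\theta)$.*

PROOF. Let $\eta_\delta$ be a standard mollifier of radius $\delta$. Then

$$a_i^{\Psi*\eta_\delta}(y)=\int\{a_i^\Psi(y-v)-\nabla\Psi(y-v)\cdot v\}\eta_\delta(v)\,dv.$$

Hence $(\Psi*\eta_\delta)/(1+C\delta)\in\mathcal C$ for some $C$ and all small $\delta$. As $\delta\to0$, its values, gradient and Hessian converge a.e. to $\Psi$, $\nabla\Psi$ and $\nabla^2\Psi$. Apply Fatou's lemma. ∎

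PROOF OF COROLLARY 3.1. The lower bound is immediate from Theorem 3.1. The risk is convex in $K$, so the minimax theorem gives

$$\inf_K\max_iR_n(K,f_i)=\max_\theta R_n^*(\theta),$$

where zero weights are now allowed. Fix a positive integer $m$, and take weights $\theta_i'$ proportional to $\lfloor m\theta_i\rfloor+1$. Then $\theta_i\le(1+(k+1)/m)\theta_i'$, and so

$$R_n^*(\theta)\le\Big(1+\frac{k+1}m\Big)R_n^*(\theta').$$

The vectors $\theta'$ are positive and finite in number. Apply Theorem 3.1 to each of them, and let $m\to\infty$. ∎

PROOF OF PROPOSITION 3.1. Put $\gamma=(k+2)/(k+3)$ and $W=\int_\Delta w^\gamma dy$. If $W=0$, both $\Gamma$ and $\overline\Gamma$ vanish, so assume that $W>0$.

*Upper bounds.* Let $\Psi\in\mathcal C$. By the Cauchy–Schwarz inequality, $\Lambda_\Psi\le I(0)$. Since $\partial_i\Psi=a_i^\Psi-a_0^\Psi$, the gradient maps $\Delta$ into the set $[-1,1]^k+[-1,1](1,\dots,1)$, whose volume is $2^k(k+1)$. The gradient is one-to-one where the Hessian is nonsingular. Thus

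$$\int_\Delta\det\nabla^2\Psi\,dy\le2^k(k+1),$$

and Hölder's inequality gives $J(\Psi)\le\overline\Gamma$.

Hölder's inequality also gives $W^{k+3}\le\lambda(\Delta)=1/k!$. Hence

$$\overline\Gamma^{\,k+4}\le b_k:=\frac{2^{k+2}(k+1)}{\pi^2\omega_k^2\,k!}.$$

Both $b_1=225/(32\pi^2)$ and $b_2=54/\pi^4$ are less than one, and

$$\frac{b_{k+2}}{b_k}=\frac{(k+3)(k+6)^2}{4\pi^2(k+1)^2(k+2)}<1.$$

*Lower bound.* By the theorem of Brenier (1991), there is a convex function $\Psi$ whose gradient sends the density $w^\gamma/W$ to the uniform law on $[-1/4,1/4]^k$. Replace $\Psi$ by the supremum of its supporting planes with slopes in this cube, and add a constant. We may then assume that $\Psi$ is finite on $\mathbb R^k$, that all its gradients lie in the cube, and that $\Psi(0)=0$. By the Jacobian equation of McCann ((1997), Th. 4.4),

$$\det\nabla^2\Psi=2^{-k}w^\gamma/W\qquad\text{a.e. on }\{w>0\}.$$

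On $\Delta$ we have $|a_i^\Psi|\le1/4+1/2$, and near $\Delta$ we have $|a_i^\Psi|\le1$. Since $I(3/4)>I(0)/2$ and $\sum_iy_i^{1/2}\ge1$, it follows that $\Lambda_\Psi\ge\frac12I(0)\min_i\theta_i^{1/2}$. Lemma 5.5 now gives

$$\Gamma\ge\big(\omega_k^{-2}I(0)^4\,2^{-k-4}\min_i\theta_i^2\big)^{1/(k+4)}W^{(k+3)/(k+4)},$$

which is the stated bound. For equal weights, the factor $1/6$ follows from $(k+1)^3\le81(3/2)^k$. ∎

PROOF OF COROLLARY 3.2. In (i), the map $r$ is a submersion on a small ball about the given point. It sends the restriction of $s\lambda$ to this ball to a nonzero absolutely continuous measure, which is dominated by $\nu$. So $\nu$ is not singular, and Theorem 3.1 and Proposition 3.1 apply.

For (ii), the ratio of two distinct positive $C^1$ densities is not constant. Its logarithm therefore has a nonzero gradient somewhere, and (i) applies with $k=1$. ∎
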